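# Optimal ordering of transmissions on a fixed budget: a median rule and a #P-hardness barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far simple ordering rules extend when a collocated network must stop after a fixed number of bits. Each of $n$ nodes has an independent Bernoulli measurement with known probability. We poll $t$ nodes adaptively and then guess the value of a function, aiming for the least probability of error.

For every symmetric function, we show that a median node is an optimal first transmitter when $t>n/2$. Hence an optimal strategy can be computed in time $4^{n-t}$ times a polynomial. In contrast, at $t=n/2-1$, finding an optimal first transmitter for the majority function is #P-hard under Turing reductions, for rational probabilities given in binary. Under the Exponential Time Hypothesis, the exponential dependence on $n-t$ is necessary. The hardness results concern exact optimization.

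## I. INTRODUCTION

A sensor network often has to reach a decision before every sensor has reported. When the deadline arrives, the network must act on its best guess, and the quality of that guess depends on which sensors were asked to speak.

We study this question in a collocated network, where all transmissions are heard by everyone. Node $u$ holds an independent bit which equals $1$ with probability $p_u$, and $p_1\le\cdots\le p_n$. Let $\Pi_\theta$ be the function which equals $1$ when at least $\theta$ of the bits are $1$. Kowshik and Kumar [1] showed that to compute $\Pi_{n-k}$ with zero error and the fewest expected bits, node $k+1$ should transmit first. Thus an exponentially large dynamic program is solved by sorting. They later observed that this structure is lost when the number of bits is fixed and errors are allowed [2]. That observation leaves open whether some other efficient rule is optimal.

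The answer changes near half the size of the network. With a budget of $t>n/2$ bits, the first $2t-n$ transmitters can be read off from the ordering of the probabilities. They are the middle nodes, and the same choice is optimal for every symmetric function. If $m=n-t$ nodes stay silent, at most $2m$ nodes need to enter the dynamic program.

At $t=n/2-1$, it is #P-hard to choose the first transmitter for the majority function $\Pi_{n/2}$. This holds even when the only candidates are the node prescribed by [1] and its neighbour in the ordering. So no polynomial-time rule is optimal unless $\mathrm P=\mathrm P^{\#\mathrm P}$, even if it uses the exact probabilities. The problem has no correlations, unequal costs or input weights in which to encode a hard instance. The reduction uses the marginals alone.

Section III formulates the problem and proves the median rule. Section IV proves the hardness theorem and a matching conditional lower bound in terms of $m$. The lemmas are proved in the Appendix.

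## II. RELATED WORK

Zero-error ordering for threshold functions is also known as $k$-out-of-$n$ testing. It has a polynomial-time solution even with unequal costs, due to Ben-Dov [3] and to Salloum and Breuer [4]. The closest work to ours is [2], which poses the fixed-budget problem, shows that the zero-error rule does not carry over, and solves the case of parity by a greedy rule. Approximately optimal strategies that may err are studied for uniform inputs in [5].

Hardness is known for richer models. Evaluating weighted threshold functions at minimum expected cost is NP-hard [6]. Computing the expected number of bits read in a prescribed order is #P-hard for functions given as decision trees [7]. Krause and Guestrin [8] prove hardness of budgeted observation planning in graphical models. We know of no earlier hardness result for adaptive polling of independent bits with equal costs and an unweighted threshold.

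Our proofs use the standard device of interchanging two nodes. The first-order problem in our reduction is a sequential assignment problem in the spirit of Derman, Lieberman and Ross [9]. Encoding a knapsack count in the expectation of a piecewise linear function is familiar from stochastic programming [10].

We use two standard facts about SUBSET SUM with $d$ items. First, counting solutions is #P-hard, by [11] and the parsimonious form of the usual reduction from 3-SAT. Second, under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $2^{o(d)}$ times a polynomial. This follows from the same reduction and the sparsification lemma [12].

## III. OPTIMAL ORDERING WITH MORE THAN HALF THE BITS

Let $X_1,\dots,X_n$ be independent, with $P(X_u=1)=p_u=1-q_u$ and $p_1\le\cdots\le p_n$. As in [1], each transmitter is chosen as a function of the earlier broadcasts. After at most $t$ bits, where $1\le t\le n$, a decision is made from the broadcasts alone.

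At most $t$ nodes speak on any run, and their measurements determine everything they send. We may therefore assume that a strategy *polls* exactly $t$ distinct nodes, each of which sends its measurement. Randomization does not help.

**Definition 1 (Symmetric decision problem).** In a symmetric decision problem, the decision comes from a finite set, and the payoff is a function of the decision and of $\sum_uX_u$. The objective is to maximize the expected payoff.

Guessing a symmetric function with the least probability of error is such a problem.

**Notation:** We put $m=n-t$. The *count* is the number of ones heard so far. Let $V_r(P,s)$ be the optimal expected payoff when $P$ is the set of unheard nodes, the count is $s$, and $r$ bits remain. For $r\ge1$,

$$V_r(P,s)=\max_{u\in P}\{q_uV_{r-1}(P-u,s)+p_uV_{r-1}(P-u,s+1)\}.\tag{1}$$

We write $Q(u)$ for the best expected payoff when node $u$ transmits first.

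**Theorem 1.** *In every symmetric decision problem,*

$$Q(1)\le\cdots\le Q(t),\qquad Q(m+1)\ge\cdots\ge Q(n).$$

*In particular, if $t>n/2$, it is optimal for nodes $m+1,\dots,t$ to transmit first, in any order and whatever bits they send.*

**Proof:** The key step compares an optimal strategy with polling a less likely node $y$ first, separately for the two values of $X_y$.

**Lemma 1.** *Suppose that $u$ attains the maximum in (1), and that $y\in P$ has $p_y\le p_u$. Then there is an optimal strategy whose expected payoffs $a$ and $b$, with $X_y$ fixed to $0$ and $1$ respectively, satisfy*

$$a\ge V_{r-1}(P-y,s),\qquad b\le V_{r-1}(P-y,s+1).$$

**Proof:** See Appendix A.

We prove the first chain by induction on $t$, for all symmetric decision problems at once. The case $t=1$ is vacuous. Let $x<y\le t$ and $P=\{1,\dots,n\}$, and suppose that $x$ transmits first.

In $P-x$, node $y$ has rank at most $t-1$. By induction, for either value of $X_x$, some optimal next transmitter has probability at least $p_y$. Choose the continuation after $X_x=e$ according to Lemma 1, and call its two conditional payoffs $a_e,b_e$. Then

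$$b_0\le V_{t-2}(P-x-y,1)\le a_1.$$

Now interchange $x$ and $y$ throughout the strategy. Since the payoff depends on the measurements only through their sum, the expected payoff increases by

$$(p_yq_x-p_xq_y)(a_1-b_0)=(p_y-p_x)(a_1-b_0)\ge0.$$

Hence $Q(y)\ge Q(x)$. Complementing all measurements gives the second chain.

If $t>n/2$, the chains overlap in $m+1,\dots,t$, so each of these nodes is optimal. After one has transmitted, the others occupy ranks $m+1,\dots,t-1$, and the argument repeats. $\Box$

**Corollary 1.** *For a symmetric Boolean function and rational probabilities, an optimal strategy and its error probability can be computed in time $4^m$ times a polynomial in the input length.*

Indeed, after any polls prescribed by Theorem 1, at most $2m$ nodes remain. So (1) has at most $4^m(n+1)$ states.

The condition $t>n/2$ is necessary for a rule that uses only the ordering and covers all symmetric functions. For parity, the silent nodes should be those with the largest $|1-2p_u|$ (see [2]). With distinct probabilities in $(0,\frac12)$ one must poll the top $t$ nodes, and with distinct probabilities in $(\frac12,1)$ the bottom $t$. These sets are disjoint when $t\le n/2$.

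## IV. OPTIMAL ORDERING WITH FEWER THAN HALF THE BITS

Throughout this section, probabilities are rational numbers given in binary, and hardness is under polynomial-time Turing reductions.

### A. Hardness of choosing the first transmitter

**Theorem 2.** *For $\Pi_{n/2}$ with $n$ even and a budget of $t=n/2-1$ bits, finding the first transmitter of a minimum-error strategy is #P-hard. This holds even under the promise that exactly one of the two nodes $n/2+1$ and $n/2+2$ is an optimal first transmitter.*

**Proof:** We reduce from counting the subsets of positive integers $w_1,\dots,w_d$ with sum $W$.

In the network below, an optimal strategy is driven to record the history of the count in the set of unheard nodes. A rare event then pays a small bonus which depends on a subset sum. We tune one probability so that this bonus decides the first move.

*The network.* Put

$$N=3d+2,\qquad n=4N+4,\qquad t=2N+1,\qquad m=2N+3.$$

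The threshold is $2N+2$. Let $E_\ell=256^{\ell-1}(1+W+\sum_kw_k)$. Define $h_1\ge\cdots\ge h_t$ as follows. Set $h_t=1$, and let the sequence $h_{t-1},h_{t-2},\dots,h_1$ consist of the blocks

$$E_\ell,\quad E_\ell,\quad E_\ell+w_\ell,\quad 4E_\ell,\quad 16E_\ell,\quad 64E_\ell\qquad(\ell=1,\dots,d),$$

followed by four copies of $E_{d+1}$. Put $\Lambda^*=W+17\sum_{\ell\le d}E_\ell$. Choose $\Lambda\in\{\Lambda^*-1,\Lambda^*,\Lambda^*+1\}$, and set $\omega=(\Lambda-\sum_rh_r)/m$.

There are $4N+1$ *regular* nodes. Of these, $2N$ are *plain* and have weight $0$. The other $t$ are *heavy* and have weights $h_1,\dots,h_t$. These weights serve only to define probabilities: a regular node $u$ has

$$p_u=\tfrac12+\delta\lambda_u,\qquad \lambda_u=\omega+\text{weight}(u).$$

There are also three *special* nodes $A,B,C$, with

$$p_A=\tfrac14,\qquad p_B=\beta,\qquad p_C=Z\delta,\qquad Z=2+2\sum_u|\lambda_u|.$$

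We will choose $\beta=\beta_0+O(\delta)$, where

$$\beta_0=\frac{N+1}{4N^2+3N+1}<\frac18.$$

In sorted order, nodes $1,2,3$ are special, nodes $4,\dots,2N+3$ are plain, and node $2N+4$ has weight $h_t=1$.

*Convention on constants.* Let $L$ be the length of the SUBSET SUM instance. We write $O(x)$ for a quantity of absolute value at most $2^{\mathrm{poly}(L)}x$, and $\Omega(x)$ for one that is at least $2^{-\mathrm{poly}(L)}x$. The polynomials do not depend on $\delta$. We take $\delta=2^{-L^c}$ for a sufficiently large absolute constant $c$, so that every $\Omega(\delta^k)$ term below exceeds every $O(\delta^{k+1})$ term.

*Payoff.* Let $\sigma=2\Pi_{n/2}-1$, and let $\hat f\in\{0,1\}$ be the guess. The error probability is $P(\sigma=1)-E[\sigma\hat f]$, so we take $E[\sigma\hat f]$ as the payoff. For a fixed strategy, the payoff is multilinear in the $p_u$ and lies in $[-1,1]$. Its first and second partial derivatives are therefore bounded by $4$ in absolute value, which justifies the Taylor remainders below.

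*States and strategies.* A *position* is a history in which only regular nodes have been polled. Its *state* is

$$(i,j)=(N+1-\text{number of ones},\ \ N-\text{number of zeros}).$$

Thus $r=i+j$ bits remain, and the initial state is $(N+1,N)$.

From a position with $i,j\ge0$ and $r\ge1$, a *standard strategy* first polls $r-1$ regular nodes adaptively. It then finishes as follows.

- At count $N+1$, which is state $(0,1)$, it polls another regular node and outputs its bit.
- At count $N$, which is state $(1,0)$, it polls $A$ and outputs its bit.
- At a larger count it outputs $1$, and at a smaller count it outputs $0$.

The *reference strategy* is the standard strategy that chooses its regular nodes by this rule: if $i\le j$, take the $r$-th heaviest unheard regular node, and if $i>j$, take a plain node. The rule is feasible because every position has at least $r-1$ unheard plain nodes.

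The next two lemmas show when special nodes are used.

**Lemma 2.** *At a position with $i\ge0$ and $j\ge1$, polling a special node is not optimal. If also $i=0$, the reference strategy is optimal.*

**Proof:** See Appendix C.

**Lemma 3.** *At a position with state $(r,0)$, $r\ge1$, the optimal payoff equals the reference payoff plus a bonus. The bonus is zero if $r\le2$. If $r\ge3$ and the nodes already polled have total weight $H$, it equals*

$$r\,2^{2-r}\beta_0ZJ'\delta^2(\Lambda-H)^++O(\delta^3),\qquad J'=\binom{2N+2}{N+1}4^{-N-1}.$$

**Proof:** See Appendix D.

To compare standard strategies, put

$$\alpha=\frac14+\beta-\frac{\beta}{2N+2},\qquad \gamma=\frac14-\frac\beta2.$$

For $i,j\ge0$ with $r=i+j\ge2$, define

$$M(i,j)=2^{2-r}\left[\alpha\binom{r-2}{i}+\frac\beta2\binom{r-2}{i-1}-\gamma\binom{r-2}{i-2}\right].\tag{2}$$

Put $M(0,1)=2\alpha$, and $M=0$ at all other states. The *score* of a standard strategy is the expected sum, over its regular polls, of $M(\text{state})$ times the weight polled. In this expectation the bits are taken to be fair.

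**Lemma 4.**

*(a) Uniformly for $\beta\in[0,1]$, the payoffs of two standard strategies from the same position differ by $\delta J$ times the difference of their scores, plus $O(\delta^2)$. Here $J=\binom{2N}N4^{-N}$.*

*(b) $M(N+1,N)$ is affine in $\beta$, has slope $\Omega(1)$, and vanishes at $\beta_0$. Let $\beta=\beta_0+O(\delta)$, and consider any other state with $0\le i\le N+1$, $0\le j\le N$ and $i+j\ge2$. Then $M(i,j)=\Omega(1)$ if $i\le j$, and $-M(i,j)=\Omega(1)$ if $i>j$.*

**Proof:** See Appendix E.

**Lemma 5.** *At every position with $i,j\ge1$, other than the initial one, the poll prescribed by the reference strategy is optimal.*

**Proof:** See Appendix F.

By Lemmas 2, 3 and 5, after any regular first poll, the optimal payoff is exactly the reference payoff plus the expected bonus. We now compute that expectation.

Call a path of states $\xi$ *eligible* if it starts at $(N+1,N)$ and stays in $\{i,j\ge1\}$ until it ends at a state $(r(\xi),0)$ with $r(\xi)\ge3$. Let $H(\xi)$ be the sum of $h_{i+j}$ over its states with $i\le j$. Define the integers

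$$\Phi(\Lambda)=\sum_{\xi\text{ eligible}}r(\xi)\,(\Lambda-H(\xi))^+,$$

$$F(\Lambda)=\Phi(\Lambda)-\Phi(\Lambda-1)=\sum_{\xi\text{ eligible}:\ H(\xi)<\Lambda}r(\xi).$$

Note that $0\le F(\Lambda)\le t2^t$.

**Lemma 6.** *$F(\Lambda^*+1)-F(\Lambda^*)$ is three times the number of subsets with sum $W$.*

**Proof:** See Appendix G.

For $e\in\{0,1\}$, let $R_e(\beta)$ be the payoff from polling node $2N+3+e$, which has weight $e$, and then following the reference strategy. Along an eligible path, this polls total weight $H(\xi)+e$. The path has probability $2^{r(\xi)-t}+O(\delta)$. Lemma 3 therefore gives

$$Q(2N+3+e)=R_e(\beta)+\varepsilon\,\Phi(\Lambda-e)+O(\delta^3),\qquad \varepsilon=2^{2-t}\beta_0ZJ'\delta^2.\tag{3}$$

*Tuning $\beta$.* Each $R_e$ is affine in $\beta$ and can be computed exactly in polynomial time. To see this, pair the heavy node of weight $h_r$ with a plain node of its own for $r\ge2$, and with $A$ for $r=1$. With $r$ bits left, the strategy polls one member of pair $r$, chosen by the current count. So we can process the pairs in order while tracking the joint law of the count and the total number of ones, and then include $B$ and $C$.

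By Lemma 4(a), uniformly for $\beta\in[0,1]$,

$$R_1(\beta)-R_0(\beta)=\delta J\,M(N+1,N)+O(\delta^2).$$

By Lemma 4(b), this affine function has slope $\Omega(\delta)$, and its value at $\beta_0$ is $O(\delta^2)$. Given an integer $K$ with $0\le K\le t2^t$, define $\beta$ by the linear equation

$$R_1(\beta)-R_0(\beta)=\varepsilon\left(K-\tfrac12\right).$$

The solution is rational and computable in polynomial time. It satisfies $\beta=\beta_0+O(\delta)$, as required. Now (3) yields

$$Q(2N+4)-Q(2N+3)=\varepsilon\left(K-\tfrac12-F(\Lambda)\right)+O(\delta^3).\tag{4}$$

Since $\varepsilon=\Omega(\delta^2)$, this difference is nonzero. It is negative exactly when $F(\Lambda)\ge K$.

Node $t$ is plain and $m+1=2N+4$. By Theorem 1, no node below $2N+3$ is better than $2N+3$, and no node above $2N+4$ is better than $2N+4$. Thus exactly one of these two is optimal, and any optimal first transmitter reveals the sign of (4). Binary search on $K$ finds $F(\Lambda^*)$ and $F(\Lambda^*+1)$. Lemma 6 then gives the number of solutions. $\Box$

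### B. Dependence on the number of silent nodes

The same construction limits any improvement of Corollary 1.

**Theorem 3.** *Consider threshold functions with $m=n-t$ silent nodes.*

*(a) Under ETH, neither an optimal first transmitter nor the minimum error probability can be computed in time $2^{o(m)}$ times a polynomial in the input length.*

*(b) For every fixed $\kappa>0$, computing the minimum error probability is #P-hard even when $m\le n^\kappa$.*

**Proof:** Take $K=0$ above, so that node $2N+3$ is optimal. By (3), the minimum error probability determines the integer $\Phi(\Lambda)$ by rounding. The three choices of $\Lambda$ then give the number of solutions, by Lemma 6. Both reductions make polynomially many calls with $m=6d+7$, which proves (a).

For (b), add $k\ge1$ plain nodes and increase the budget by $k$, leaving $m$ unchanged. Nodes $t+k$ and $m+1$ are now both plain. By Theorem 1, a plain node is an optimal first transmitter for every threshold.

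Let $p$ be the probability of a plain node, and let $e_k(\theta)$ be the minimum error for $\Pi_\theta$ in the enlarged network. Then

$$e_k(\theta)=(1-p)\,e_{k-1}(\theta)+p\,e_{k-1}(\theta-1),\qquad e_k(0)=0.$$

This triangular system recovers $e_0(2N+2)$ from $e_k(1),\dots,e_k(2N+2)$ in polynomial time. Take $k=m^{\lceil1/\kappa\rceil}$. $\Box$

## V. CONCLUDING REMARKS

For independent measurements and a fixed budget, sorting identifies an optimal first transmitter for every symmetric function when $t>n/2$. At $t=n/2-1$, the same task is #P-hard for majority. We have not settled the complexity of the first move in the two intermediate cases $n=2t$ and $n=2t+1$.

The reduction relies on exponentially small differences in error probability, so it does not exclude an approximation scheme. It would also be interesting to know whether hardness persists when only the expected number of bits is constrained.

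## APPENDIX: PROOFS

### A. Proof of Lemma 1

If $p_y=p_u$, polling $y$ first is optimal and gives equality in both bounds. So suppose $p_y<p_u$.

Take an optimal strategy starting with $u$. Let $a_e,b_e$ be the payoffs of its continuation after $X_u=e$, with $X_y$ fixed to $0$ and $1$. Interchanging $u$ and $y$ lowers the payoff by $(p_u-p_y)(a_1-b_0)$. Optimality gives $b_0\le a_1$, and hence

$$b=q_ub_0+p_ub_1\le q_ua_1+p_ub_1.$$

The right side is the payoff of the continuation after $X_u=1$, run with $u$ in place of $y$. That is a strategy on $P-y$ with count $s+1$ and $r-1$ bits. Therefore $b\le V_{r-1}(P-y,s+1)$.

Finally, by (1),

$$q_ya+p_yb=V_r(P,s)\ge q_yV_{r-1}(P-y,s)+p_yV_{r-1}(P-y,s+1).$$

Since $q_y>0$, the bound on $a$ follows. $\Box$

### B. Identities used in Lemmas 2–4

For a set $U$ of nodes, let

$$G(U,s)=2P\Big(s+\sum_{u\in U}X_u\ge2N+2\Big)-1.$$

If a run ends with count $s$ and unheard set $U$, its best conditional payoff is $G(U,s)^+$. The function $G$ is nondecreasing in $s$ and in each $p_u$. We write $[k]$ for a set of $k$ regular nodes, and $[k]BC$, for example, for its union with $\{B,C\}$.

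At $\delta=0$, symmetry of the binomial distribution gives

$$G([2N+3],N)=0,\qquad G([2N+1]C,N+1)=0.\tag{5}$$

Also at $\delta=0$:

- $G([2N],s)$ equals $-J,\ J,\ \frac{3N+1}{N+1}J$ for $s=N+1,\ N+2,\ N+3$.
- $G([2N-1],s)$ equals $0,\ 2J,\ \frac{4N}{N+1}J$ for $s=N+2,\ N+3,\ N+4$.

Averaging over the special nodes, we obtain

$$G([2N]BC,N+1)=-4\gamma J,\qquad G([2N]ABC,N+1)=-\Big(\tfrac12-2\beta+\tfrac{\beta}{2N+2}\Big)J,\tag{6}$$

$$G([2N-1]BC,N+2)=2\beta J,\qquad G([2N-1]ABC,N+2)=2\alpha J.\tag{7}$$

For our positive $\delta$ and $\beta=\beta_0+O(\delta)$, the quantities in (6) are thus $-\Omega(1)$, and those in (7) are $\Omega(1)$.

We also need the expansions of (5). At $\delta=0$, the first quantity has derivative $2J'$ in each probability. The second has derivative $2J$ in each regular probability, and at least $J$ in $p_C$. Hence, using the choice of $Z$,

$$G(U,N)=2J'\delta\sum_{u\in U}\lambda_u+O(\delta^2)\qquad\text{for }U=[2N+3],\tag{8}$$

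$$G([2N+1]C,N+1)=\Omega(\delta).\tag{9}$$

These facts determine the optimal final guess.

- At a count of at least $N+2$, guess $1$.
- At count $N+1$, guess $0$ if no special node was polled, and $1$ otherwise.
- At a count of at most $N$, guess $0$, except possibly when the count is $N$ and all three special nodes were polled. In that case (8) applies.

Finally, suppose that a fixed set $T$ is polled, the set $U$ stays unheard, and we guess $1$ exactly when the final count is at least $\tau$. Exchanging $x\in T$ with $y\in U$ increases the payoff by

$$(p_y-p_x)\;P(\text{the count after polling }T-x\text{ is }\tau-1)\;G(U-y,\tau).\tag{10}$$

Indeed, the guesses differ only at that count, and only when $X_x\ne X_y$.

### C. Proof of Lemma 2

For the first assertion it suffices to find a gap of $\Omega(1)$ at $\delta=0$ and $\beta=\beta_0$. There $C$ is constant, so a poll of $C$ can be replaced by a poll of any other unheard node without loss. We need only bound strategies which start with $A$ or $B$ and never poll $C$. For these, guessing $1$ exactly at counts of at least $N+1$ is optimal.

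If $r\ge2$, every run of such a strategy polls at least $r-2$ regular nodes. The regular nodes are identically distributed, so we can make these polls right after the first one and supply their bits to the strategy as it asks for them. One last poll remains. By (10) and (5), it makes no difference whether that poll goes to a regular node or to the remaining member of $\{A,B\}$.

The payoff is therefore that of the fixed set consisting of $A$, $B$ and $r-2$ regular nodes, with $\tau=N+1$. By (10) and (5) again, this equals the payoff of the fixed set consisting of $A$ and $r-1$ regular nodes. For $r=1$, the same identities show that polling $B$ and polling $A$ are equally good.

A standard strategy differs from this last fixed strategy only when the $r-1$ regular polls lead to state $(0,1)$. This has probability $\Omega(1)$, because $i\ge0$ and $j\ge1$. There the fixed strategy always guesses $1$, while the standard strategy guesses $0$ if its last bit is $0$. By (6), it gains $-\frac12G([2N]ABC,N+1)=\Omega(1)$. This proves the first assertion.

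Now let $i=0$ and $\delta>0$. By the first assertion, an optimal strategy polls a set $T$ of regular nodes along the run on which all further bits are zero. It guesses $0$ on that run and $1$ on all others. Its payoff is thus that of the fixed set $T$ with $\tau=N+2$. By (10) and (7), the $r$ heaviest nodes are the best choice of $T$. This is the choice of the reference strategy. $\Box$

### D. Proof of Lemma 3

From state $(r,0)$, the count reaches $N+1$ only if all further bits are one. Let $T$ be the set polled on that run, and $U$ the set left unheard. With optimal guesses the payoff is $\varphi(T)^++\psi$, where

$$\varphi(T)=G(U,N+1)\prod_{u\in T}p_u.$$

The term $\psi$ comes from runs which contain exactly one further zero and poll all three special nodes. By (8), $0\le\psi=O(\delta)$.

Let $T^*$ consist of $A$ and $r-1$ plain nodes. Then $\varphi(T^*)$ is the reference payoff. It is $\Omega(1)$, because $G([2N+1]BC,N+1)\ge\beta J+O(\delta)$.

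If $C\in T$, the total payoff is $O(\delta)$, which is not optimal. So $C\notin T$. On every run contributing to $\psi$, node $C$ is then polled after the zero and must send a one. Hence $\psi=O(\delta^2)$.

We apply (10) with $\tau=N+1$ in four cases.

1. If $A,B\notin T$, exchange a regular node for $A$. By (6), $\varphi$ increases by $\Omega(1)$.
2. If $A,B\in T$, exchange $B$ for a regular node. By (9), $\varphi$ increases by $\Omega(\delta)$.
3. If $B\in T$ and $A\notin T$, exchange $B$ for $A$. By (9), $\varphi$ increases by $\Omega(\delta)$.
4. If $A\in T$, $B\notin T$ and $T$ contains a heavy node, exchange it for a plain node. By (6), $\varphi$ increases by $\Omega(\delta)$.

These exchanges lead to $T^*$, up to the names of the plain nodes. Any other $T$ therefore has $\varphi(T)^+\le\varphi(T^*)-\Omega(\delta)$, a loss which $\psi$ cannot repay. So $T=T^*$, and the bonus is the largest $\psi$ compatible with this choice. If $r\le2$, it is zero.

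Let $r\ge3$. A contributing run polls $A$, $B$, $C$ and $r-3$ regular nodes. Its zero occurs at $A$ or at one of the first $r-3$ plain nodes of the all-ones run. Each location of the zero gives at most one such run.

The regular nodes polled after the zero send ones, and they are best taken plain. Indeed, as in (10), exchanging a heavy $x$ for a plain $y$ changes the product of the run's probability and its value of $G$ by a positive multiple of $(p_y-p_x)\,G([2N+2],N)$. Both factors are negative.

Let $U^*$ be the set of currently unheard regular nodes, less $r-3$ plain ones. We have shown that

$$\psi\le p_B\,p_C\;P(\text{exactly one zero among }A\text{ and }r-3\text{ plain nodes})\;G(U^*,N)^+.$$

This bound is attained. Poll $A$ and $r-3$ plain nodes. If all send one, poll two more plain nodes, and otherwise poll $B$ and $C$.

The probability in the bound is

$$\left(\tfrac34+\tfrac{r-3}4\right)2^{3-r}+O(\delta)=r2^{1-r}+O(\delta).$$

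Also $\sum_{u\in U^*}\lambda_u=m\omega+\sum_kh_k-H=\Lambda-H$. Substituting (8) gives the stated bonus. $\Box$

### E. Proof of Lemma 4

(a) Let the strategy name $r$ regular nodes on every run, ignoring the last unless the state is $(0,1)$. Call their bits $y_1,\dots,y_r$ and their $\lambda$-values $\lambda_{(1)},\dots,\lambda_{(r)}$. Let $z$ be the bit of one of the $2N$ other unheard regular nodes.

Write $E_0$ for expectation when the regular bits are fair. Under this law, the named bits, the other regular bits and the special bits are independent. Their joint law is the same for all standard strategies, and $\sigma$ and $\hat f$ are the same functions of them. Relative to this law, the true law has density

$$\prod_u\big(1+2\delta\lambda_u(2X_u-1)\big)=1+2\delta\sum_u\lambda_u(2X_u-1)+O(\delta^2),$$

where $u$ ranges over the unheard regular nodes.

The unnamed bits play symmetric roles in $\sigma\hat f$, so each may be replaced by $z$ in the expectation of the linear term. Since $\sum_u\lambda_u$ is fixed, the payoff is

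$$\text{const}+4\delta\sum_{k=1}^rE_0\big[\lambda_{(k)}\,\sigma\hat f\,(y_k-z)\big]+O(\delta^2),\tag{11}$$

where the constant does not depend on the strategy. Setting $p_C=0$ in the sum costs only another $O(\delta^2)$.

Condition on $y_1,\dots,y_{k-1}$, which fixes $\lambda_{(k)}$ and the state $(i,j)$. The conditional expectation of $4\sigma\hat f(y_k-z)$ is the expected change in $\sigma\hat f$ when $(y_k,z)$ goes from $(0,1)$ to $(1,0)$. This move leaves $\sigma$ unchanged.

For $k<r$, put $\nu=y_{k+1}+\cdots+y_{r-1}$, a sum of $i+j-2$ fair bits. The guess can change in only three cases, which we evaluate by (6) and (7).

| $\nu$ | Change of guess | Expected change of payoff |
|---|---|---|
| $i$ | from $y_r$ to $1$ | $\frac12G([2N-1]ABC,N+2)=\alpha J$ |
| $i-1$ | from $X_A$ to $y_r$ | $(\frac12-\frac14)\,G([2N-1]BC,N+2)=\frac\beta2J$ |
| $i-2$ | from $0$ to $X_A$ | $\frac14G([2N]BC,N+1)=-\gamma J$ |

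Averaging over $\nu$ gives $JM(i,j)$. For $k=r$, the change is $2\alpha J$ at state $(0,1)$ and zero elsewhere, which is again $JM(i,j)$.

Finally, $\lambda_{(k)}$ is $\omega$ plus a weight, and the contribution of $\omega$ to (11) does not depend on the strategy. This proves (a).

(b) By (2), $M(i,j)$ is the positive factor $2^{2-r}(r-2)!/(i!\,j!)$ times

$$\mu(i,j)=\alpha j(j-1)+\tfrac\beta2\,ij-\gamma\,i(i-1).$$

In particular,

$$\mu(j+1,j)=j\left[(j-1)\alpha+(j+1)\left(\beta-\tfrac14\right)\right].$$

At $j=N$ the bracket equals $\frac12(\beta/\beta_0-1)$. This proves the assertions about $M(N+1,N)$.

Take $\beta=\beta_0$, so that $\alpha>\gamma>\beta/2>0$. If $i\le j$ and $i+j\ge2$, then $\mu(i,j)>0$. The bracket above is strictly increasing in $j$, so $\mu(j+1,j)<0$ for $1\le j<N$. Also $\mu(1,0)=0$, and for $i>j$,

$$\mu(i+1,j)-\mu(i,j)=\tfrac\beta2j-2\gamma i<0.$$

This gives all the stated signs. The values are nonzero rationals of polynomial length, so their magnitudes are $\Omega(1)$. An $O(\delta)$ change in $\beta$ preserves these bounds. $\Box$

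### F. Proof of Lemma 5

We use induction on $r$. By Lemma 2, only regular polls need be compared. By induction and Lemmas 2 and 3, the optimal payoff after such a poll is within $O(\delta^2)$ of the reference payoff. So by Lemma 4(a), a poll is not optimal if, when followed by the reference strategy, it loses $\Omega(1)$ in score against another poll.

List the unheard regular nodes by weights $g_1\ge g_2\ge\cdots$. These weights are nonnegative integers. Write $M=M(i,j)$. For $k<r$, let $c_k$ be the expectation of $M(\text{state})^+$ when $k$ bits remain, starting from $(i,j)$ with fair bits.

By Pascal's identity, the function in (2) equals the average of its values at the two successor states whenever at least three bits remain. With two bits left, its positive part is at most the average of the positive parts at the successors, because $\beta/2<\alpha$. Jensen's inequality now gives

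$$c_1\ge c_2\ge\cdots\ge c_{r-1}\ge M^+.$$

Suppose we poll rank $u$, and let $g'_1\ge g'_2\ge\cdots$ be the remaining weights. With $k$ bits left, the reference strategy polls weight $g'_k$ at states where $M(\text{state})>0$, and earns no score elsewhere. The score is therefore

$$s_u=Mg_u+\sum_{k<r}c_kg'_k.$$

If $i>j$, then $M=-\Omega(1)$. Since $g'_k\le g_k$, with equality for a plain poll, every heavy poll loses $\Omega(1)$. So a plain poll is optimal.

If $i\le j$, then $M=\Omega(1)$. Nodes of equal weight are interchangeable, so assume $g_u\ne g_r$. For $u>r$, we have $s_r-s_u=M(g_r-g_u)=\Omega(1)$. For $u<r$,

$$s_r-s_u=\sum_{k=u}^{r-1}(c_k-M)(g_k-g_{k+1})\ge(c_{r-1}-M)(g_u-g_r).$$

If $i=j$, then $c_{r-1}-M=\Omega(1)$, which rules out $u$. Indeed, for $r=2$ this difference is $\alpha-\beta/2$, and for larger $r$ the successor $(i,i-1)$ has $M(i,i-1)=-\Omega(1)$.

There remains the case $i<j$ and $u<r$, where the scores may tie. Both successor states then have first coordinate at most the second. By induction or Lemma 2, it is optimal in both to poll the $(r-1)$-th heaviest remaining node, which is the original rank $r$. Reversing these two polls leaves the payoff unchanged. So polling rank $r$ first is at least as good as polling rank $u$. $\Box$

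### G. Proof of Lemma 6

The difference in question is the sum of $r(\xi)$ over eligible paths with $H(\xi)=\Lambda^*$.

Let $\chi_k=1$ if, after $k$ steps, the path has not ended and has $i\le j$. Otherwise let $\chi_k=0$. Then

$$H(\xi)=\sum_{k\ge1}\chi_kh_{t-k}=E_1Y+\sum_{\ell=1}^d\chi_{6\ell-3}\,w_\ell$$

for an integer $Y$. Block $\ell$ supplies four base-$4$ digits of $Y$. From the least significant, they are

$$\big(\chi_{6\ell-5}+\chi_{6\ell-4}+\chi_{6\ell-3},\ \ \chi_{6\ell-2},\ \ \chi_{6\ell-1},\ \ \chi_{6\ell}\big).$$

Both $W$ and $\sum_\ell w_\ell$ are less than $E_1$. Hence $H(\xi)=\Lambda^*$ exactly when three conditions hold: each block has digits $(1,0,1,0)$, all later $\chi_k$ vanish, and $\sum_\ell\chi_{6\ell-3}w_\ell=W$.

The difference $i-j$ starts at $1$ and changes by $\pm1$ at each step. From the value $1$, the only six-step sequences with digits $(1,0,1,0)$ are

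$$0,1,2,1,0,1\qquad\text{and}\qquad 2,1,0,1,0,1.$$

Both return to $1$. The first has $\chi_{6\ell-3}=0$, and the second has $\chi_{6\ell-3}=1$. Thus the admissible choices for the first $6d$ steps correspond bijectively to the subsets with sum $W$.

After these steps the state is $(3,2)$. Its only eligible continuation is $(3,1),(3,0)$, which adds nothing to $H(\xi)$ and has $r(\xi)=3$. $\Box$
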